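\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\LW}{{L^2(W)}}
\newcommand{\LH}{{L^2(H)}}

\title{A short proof of the POD error bound\\ for two simplified Newton steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two simplified Newton steps for a semilinear parabolic equation supply
snapshots for proper orthogonal decomposition (POD). The main approximation
theorem of Manns and Ulbrich bounds the error of the resulting reduced
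iterates. We derive it from one linear error identity and Parseval's identity,
without a compactness argument, spectral theory, or an a priori parabolic
estimate. The theorem consists of four inequalities. We prove the first two as
stated. The other two are false as printed in the preprint, because the sums
of neglected eigenvalues lack square roots. We prove them with the square
roots and show by an example that this exponent is best possible.
\end{abstract}

\noindent\textbf{Key words.} Proper orthogonal decomposition, simplified Newton
method, error estimate

\noindent\textbf{AMS subject classifications.} 65M15, 65M60, 35K58

\section{Introduction}\label{sec:intro}

Proper orthogonal decomposition (POD) replaces the state space of an evolution
equation by a small subspace that is fitted to sample states, the
\emph{snapshots}. In optimal control, the subspace should remain accurate when
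the control changes. One therefore looks for snapshots that are available
before the optimization starts, together with bounds on the error that they
incur.

Kunisch and Volkwein \cite{KV} analyze POD for time-continuous data and express
the squared projection error as the sum of the neglected eigenvalues of a
correlation operator. Locke and Singler \cite{LS} extend such formulas to other
norms and projections by means of Hilbert--Schmidt norms. Ghiglieri and Ulbrich
\cite{GU} use impulse responses as snapshots in model predictive control. Manns
and Ulbrich \cite{MU} interpret this choice as a first Newton step for the state
equation and add a second step with the same linearization.

The main approximation result of the latter work, \cite[Thm.\,3.17]{MU},
estimates the error that remains when both steps and the nonlinearity are
projected onto POD subspaces. Its proof, the only one known to us, has two
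ingredients. The first is a stability lemma \cite[Lem.\,3.16]{MU}, which quotes
an estimate from parabolic regularity theory and takes the boundedness of the
linearized nonlinearity for granted. The second is a spectral result
\cite[Prop.\,3.9]{MU}, which combines the continuity of translations in Bochner
spaces, the Riesz--Kolmogorov theorem, the Hilbert--Schmidt theorem, and the
analysis in \cite[Sec.\,3]{KV}. All our references to \cite{MU} concern the arXiv
preprint of August 2021; we have not compared it with the journal version.

\subsection{Contribution}

We give a self-contained proof that needs less. The stability constant comes from
the closed graph theorem and Lagrange interpolation. The spectral ingredient is
replaced by the single line \eqref{eq:parseval}, which holds for every orthonormal
basis. For this reason, it also covers the control-independent basis built from
the uncontrolled response and the impulse response, which in general is not a POD
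basis of the function being projected.

None of these tools is new. We split the error into the same parts as \cite{MU}.
The use of Parseval's identity is classical in POD theory (cf.\
\cite[Lem.\,4.1]{LS}), and the closed graph argument is the usual one for
admissible control operators (cf.\ \cite[Sec.\,4.2]{TW}).

Our statement differs from the printed one in two respects, and we show that both
are unavoidable. First, the eigenvalue sums carry square roots. Second, we state
in which sense the equation is parabolic. This property is used in \cite{MU}, in
quantitative form, but is not part of the numbered assumptions there.

\subsection{Structure of the paper}

Section~\ref{sec:setting} fixes the setting and the notation.
Section~\ref{sec:main} contains the theorem and its entire proof.
Section~\ref{sec:examples} justifies the two changes to the statement, and
Section~\ref{sec:conclusion} concludes.

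\section{Simplified Newton steps for evolution equations}\label{sec:setting}

\subsection{General framework}

Let $V\hookrightarrow W\hookrightarrow H$ be densely embedded real Hilbert spaces
of functions on a spatial domain. We abbreviate $L^2(X)\coloneqq L^2(0,T;X)$.
Given $y_0\in W$, $F\in H$, and a control $u\in U\coloneqq L^2(0,T)$, the state
equation is
\begin{equation}\label{eq:state}
E(y,u)\coloneqq\binom{\partial_t y-Ay+N(y)-Fu}{y(0)-y_0}=0 .
\end{equation}
We linearize at a time-independent state $\bar y$ and put
$C\coloneqq-N_y(\bar y)$ and $B\coloneqq A+C$.

\begin{assumption}\label{ass}\mbox{}
\begin{enumerate}
\item[(a)] There are Banach spaces $Y\hookrightarrow L^2(V)\cap C([0,T];H)$ and
$Z\hookrightarrow\LH\times W$ with $\bar y\in Y$ such that $E:Y\times U\to Z$ is
continuously differentiable and $E_y$ is invertible. The operator $B$ generates a
strongly continuous semigroup $(S(t))_{t\ge0}$ on $H$.
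\item[(b)] $N$ is the superposition operator of a polynomial $P$, and
$N\in C(W,H)$.
\item[(c)] The problem is parabolic in the sense that for each $f\in\LH$ the
function
\[ (Gf)(t)\coloneqq\int_0^tS(t-s)f(s)\,\mathrm{d}s \]
belongs to $\LW$.
\end{enumerate}
\end{assumption}

As in \cite{MU}, solutions in $Y$ of the linearized equation are identified with
mild solutions. Thus $E_y(\bar y,u)^{-1}(f,0)=Gf$ whenever $(f,0)\in Z$.

\begin{remark}
Parts (a) and (b) are the listed hypotheses of \cite[Thm.\,3.17]{MU}. Part (c)
contains no estimate. It follows from (a) if $Z=\LH\times W$, because then
$Gf\in Y$. This is the case in the guiding example of \cite{MU}, where $A=a\Delta$
and $N(y)=by^3$ with $a,b>0$, and $H=L^2(\Omega)$, $W=H^1_0(\Omega)$,
$V=W\cap H^2(\Omega)$. For smaller $Z$, it follows from the ellipticity of $A$ on
$W$; see Appendix~\ref{app}.
\end{remark}

\subsection{The two steps and their reductions}

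Starting from $y^{(0)}=\bar y$, the simplified Newton method solves
$E_y(\bar y,u)d^{(j)}=-E(y^{(j-1)},u)$ and sets $y^{(j)}=y^{(j-1)}+d^{(j)}$. The
first step satisfies $(\partial_t-B)d^{(1)}=A\bar y-N(\bar y)+Fu$ and
$d^{(1)}(0)=y_0-\bar y$. Substituting this into \eqref{eq:state} gives
$-E(y^{(1)},u)=(N(\bar y)-Cd^{(1)}-N(y^{(1)}),\,0)$. Hence
\begin{equation}\label{eq:steps}
d^{(1)}=v+w*u,\qquad
d^{(2)}=G\bigl(N(\bar y)-Cd^{(1)}-N(y^{(1)})\bigr).
\end{equation}
Here $v\in Y$ is the first step for the control $0$, the function
$w\coloneqq S(\cdot)F$ is the \emph{impulse response}, and
$(w*u)(t)=\int_0^tw(t-s)u(s)\,\mathrm{d}s$.

Let $(\psi^i)_{i\le n}$ and $(\theta^i)_{i\le k}$ be orthonormal in $W$, and let
$(\phi^i)_{i\le m}$ be orthonormal in $H$. The orthogonal projections onto their
spans in the respective spaces, applied pointwise in time, are denoted by
$\Pi_\psi$, $\Pi_\theta$, and $\Pi_\phi$. The reduced quantities of \cite{MU} are
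\begin{align*}
y^{(1)}_\psi&\coloneqq\bar y+\Pi_\psi d^{(1)}, &
d^{(2)}[\psi,\phi]&\coloneqq
 G\bigl(N(\bar y)-C\Pi_\psi d^{(1)}-\Pi_\phi N(y^{(1)}_\psi)\bigr),\\
y^{(2)}_{\phi\psi}&\coloneqq y^{(1)}_\psi+d^{(2)}[\psi,\phi], &
y^{(2)}_{\phi\psi\theta}&\coloneqq y^{(1)}_\psi+\Pi_\theta d^{(2)}[\psi,\phi],
\end{align*}
and the associated errors are
\begin{align*}
e_1&\coloneqq\|(I-\Pi_\psi)d^{(1)}\|_\LW, &
e_2&\coloneqq\|(I-\Pi_\phi)N(y^{(1)}_\psi)\|_\LH,\\
e_3&\coloneqq\|(I-\Pi_\theta)d^{(2)}[\psi,\phi]\|_\LW, &
\ell&\coloneqq\|N(y^{(1)})-N(y^{(1)}_\psi)\|_\LH.
\end{align*}
The last one is called $\ell(e_1,y^{(1)})$ in \cite{MU}. Here, as there, the
definitions presuppose $N(y^{(1)}_\psi)\in\LH$. This is automatic if
$Y\subset C([0,T];W)$, as in the guiding example.

Finally, for a Hilbert space $X$ and $f\in L^2(X)$, let
\[ \cR_fz\coloneqq\int_0^T(z,f(t))_X\,f(t)\,\mathrm{d}t,\qquad z\in X. \]
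A \emph{POD basis} of $f$ is an orthonormal basis of $X$ that consists of
eigenvectors of $\cR_f$. A \emph{joint POD basis} of $f$ and $g$ is defined in
the same way with $\cR_f+\cR_g$.

\section{Subspace approximation of the two steps}\label{sec:main}

The constant in the theorem is built from the norms of two operators.

\begin{lemma}\label{lem}
Let Assumption~\ref{ass} hold. Then $G:\LH\to\LW$ and $C:W\to H$ are bounded.
\end{lemma}
\begin{proof}
Since $S$ is bounded on $[0,T]$, the map $G:\LH\to\LH$ is continuous. Therefore
$G:\LH\to\LW$ has a closed graph and is bounded.

Let $p\ge1$ bound the degree of $P$. Lagrange interpolation gives
$a_0,\dots,a_p\in\R$ with $q'(0)=\sum_ja_jq(j)$ for all polynomials $q$ of degree
at most $p$. For $h\in W$, we choose $q(s)=P(\bar y(x)+sh(x))$ at each spatial
point $x$ and obtain $Ch=-\sum_ja_jN(\bar y+jh)$. The right-hand side is
continuous from $W$ to $H$ by (b).
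\end{proof}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let $y\in Y$ solve \eqref{eq:state}. Set
$\kappa_1\coloneqq\|G\|\max\{1,\|C\|\}$, which depends neither on $u$ nor on the
three families or their sizes.
\begin{enumerate}
\item[(i)] For arbitrary orthonormal families,
\begin{align}
\|y-y^{(2)}_{\phi\psi}\|_\LW
 &\le\|y-y^{(2)}\|_\LW+(1+\kappa_1)e_1+\kappa_1(\ell+e_2),\label{eq:est1}\\
\|y-y^{(2)}_{\phi\psi\theta}\|_\LW
 &\le\|y-y^{(2)}\|_\LW+(1+\kappa_1)e_1+\kappa_1(\ell+e_2)+e_3.\label{eq:est2}
\end{align}
\item[(ii)] Let the families be initial segments of POD bases $(\psi^i)$ of
$d^{(1)}$, $(\phi^i)$ of $N(y^{(1)}_\psi)$, and $(\theta^i)$ of
$d^{(2)}[\psi,\phi]$, with eigenvalues $(\lambda_i)$, $(\mu_i)$, and $(\nu_i)$.
Then \eqref{eq:est1} and \eqref{eq:est2} hold with
\begin{equation}\label{eq:tails}
e_1=\Bigl(\sum_{i>n}\lambda_i\Bigr)^{1/2},\qquad
e_2=\Bigl(\sum_{i>m}\mu_i\Bigr)^{1/2},\qquad
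e_3=\Bigl(\sum_{i>k}\nu_i\Bigr)^{1/2}.
\end{equation}
\item[(iii)] If instead $(\psi^i)$ is a joint POD basis of $v,w\in\LW$ with
eigenvalues $(\lambda_i)$, then (ii) remains true with the first identity in
\eqref{eq:tails} replaced by
\[ e_1\le\bigl(1+\|u\|_{L^1(0,T)}^2\bigr)^{1/2}
   \Bigl(\sum_{i>n}\lambda_i\Bigr)^{1/2}. \]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $Q\coloneqq I-\Pi_\psi$. By \eqref{eq:steps} and the linearity of $G$,
\begin{equation}\label{eq:identity}
y^{(2)}-y^{(2)}_{\phi\psi}
=(I-GC)\,Qd^{(1)}-G\bigl(N(y^{(1)})-\Pi_\phi N(y^{(1)}_\psi)\bigr).
\end{equation}
By Lemma~\ref{lem}, the two terms on the right have $\LW$-norms at most
$(1+\kappa_1)e_1$ and $\kappa_1(\ell+e_2)$. Adding $y-y^{(2)}$ gives
\eqref{eq:est1}. Since $\|y^{(2)}_{\phi\psi}-y^{(2)}_{\phi\psi\theta}\|_\LW=e_3$,
we also obtain \eqref{eq:est2}.

(ii) Let $f\in L^2(X)$, let $(\xi^i)$ be any orthonormal basis of $X$, and let
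$\Pi$ be the orthogonal projection onto the span of its first $r$ vectors.
Parseval's identity and termwise integration of a nonnegative series give
\begin{equation}\label{eq:parseval}
\|(I-\Pi)f\|_{L^2(X)}^2
=\int_0^T\sum_{i>r}(f(t),\xi^i)_X^2\,\mathrm{d}t
=\sum_{i>r}(\cR_f\xi^i,\xi^i)_X .
\end{equation}
For a POD basis of $f$, the summands on the right are the eigenvalues. This proves
\eqref{eq:tails}.

(iii) Adding \eqref{eq:parseval} for $f=v$ and $f=w$ gives
$\|Qv\|_\LW^2+\|Qw\|_\LW^2=\sum_{i>n}\lambda_i$. Moreover,
$Qd^{(1)}=Qv+(Qw)*u$ by \eqref{eq:steps}, so Young's convolution inequality yields
\begin{equation}\label{eq:young}
e_1\le\|Qv\|_\LW+\|u\|_{L^1(0,T)}\|Qw\|_\LW .
\end{equation}
The Cauchy--Schwarz inequality in $\R^2$ completes the proof.
\end{proof}

\begin{remark}\label{rem:readings}
Part (i) consists of the first two inequalities of \cite[Thm.\,3.17]{MU}. The
other two are printed there with the sums in \eqref{eq:tails} in place of their
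square roots. Three sets of data for $(\psi^i)$ occur in \cite{MU}, and all are
covered above. The proof of Corollary~3.10 there uses $d^{(1)}$, which is (ii). The
text before that corollary uses $v$ and $w$, which is (iii); for a given control,
the additional factor can be absorbed into $\kappa_1$. Proposition~3.9 there uses
$w$ alone. In this case \eqref{eq:parseval} and \eqref{eq:young} give
$e_1\le\|Qv\|_\LW+\|u\|_{L^1(0,T)}(\sum_{i>n}\lambda_i)^{1/2}$.
\end{remark}

\begin{remark}
The theorem takes the POD bases as given. Their existence in a separable space $X$
does not require the Riesz--Kolmogorov theorem either. With $\Pi$ as in
\eqref{eq:parseval}, the Cauchy--Schwarz inequality gives
$\|\cR_f-\Pi\cR_f\|\le\|f\|_{L^2(X)}\|(I-\Pi)f\|_{L^2(X)}\to0$ as $r\to\infty$. The
self-adjoint operators $\cR_f$ and $\cR_f+\cR_g$ are thus norm limits of
finite-rank operators, and so they have orthonormal eigenbases.
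\end{remark}

\section{Limits of the statement}\label{sec:examples}

This section is not needed for the proof. The first example refutes the two
printed eigenvalue estimates for each choice of data in Remark~\ref{rem:readings}.

\begin{example}\label{ex:roots}
We take the spaces of the guiding example on $\Omega=(0,\pi)$, with
$A=\partial_x^2$, $N=0$, $\bar y=0$, $u=0$, and
$y_0=F=\sum_{j\ge1}2^{-j}\sin(jx)$. Then
\[ y=y^{(2)}=d^{(1)}=v=w=\sum_{j\ge1}2^{-j}e^{-j^2t}\sin(jx), \]
while $d^{(2)}[\psi,\phi]$, $\ell$, and all $\mu_i$ and $\nu_i$ vanish. The
left-hand sides of \eqref{eq:est1} and \eqref{eq:est2} both equal $e_1$. By
\eqref{eq:parseval}, the sum $\sum_{i>n}\lambda_i$ equals $e_1^2$, or $2e_1^2$ for
the joint basis. Either printed estimate would therefore imply
\[ e_1\le2(1+\kappa_1)e_1^2\qquad\text{for all }n. \]
We have $e_1>0$ for every $n$. Otherwise the linearly independent functions
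$e^{-j^2t}$, $j\ge1$, would all lie in the span of the $n$ functions
$(y(\cdot),\psi^i)_W$. Since also $e_1\to0$ as $n\to\infty$, no constant $\kappa_1$
works. The same argument excludes every exponent larger than $1/2$ on
$\sum_{i>n}\lambda_i$.

If we keep $y_0$ and take $F=0$, then all eigenvalues of $\cR_w$ vanish, while the
error remains positive. Hence the term $\|Qv\|_\LW$ in Remark~\ref{rem:readings}
cannot be omitted.
\end{example}

The second example shows that the theorem fails if Assumption~\ref{ass}(c) is
dropped.

\begin{example}\label{ex:parabolic}
On the circle $\R/2\pi\mathbb{Z}$, let $H=L^2$, $W=H^3$, $V=H^4$,
$A=\partial_x^2$, $P\equiv1$, and $F=y_0=\bar y=0$. The heat operator together with
the initial trace is an isomorphism from $Y=L^2(0,T;H^4)\cap H^1(0,T;H^2)$ onto
$Z=L^2(0,T;H^2)\times H^3$, so (a) and (b) hold. For $m=1$ and
$\phi^1=\pi^{-1/2}\chi_{(0,\pi)}$, we get $d^{(2)}[\psi,\phi]=G\chi_{(\pi,2\pi)}$.
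For odd $j$, the modulus of its $j$th Fourier coefficient is a fixed positive
multiple of $(1-e^{-j^2t})|j|^{-3}$. Thus $d^{(2)}[\psi,\phi](t)\notin W$ for all
$t>0$. The left-hand side of \eqref{eq:est1} is infinite, whereas
$y=y^{(2)}=-t$ and $e_1$, $e_2$, and $\ell$ are finite.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have reduced the approximation theorem of Manns and Ulbrich to the identities
\eqref{eq:identity} and \eqref{eq:parseval}. The first holds because the reduced
and the exact second step apply the same linear operator. The second holds in
every orthonormal basis, so the POD property serves only to identify its terms as
eigenvalues. The neglected eigenvalues enter the bound through the square root of
their sum, which matters when a truncation tolerance is derived from a target
accuracy.

\appendix
\section{Ellipticity implies Assumption~\ref{ass}(c)}\label{app}

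For readers who wish to verify (c) when $Z\ne\LH\times W$, we include the standard
energy argument. It also shows $w\in\LW$, so that the joint POD in
Theorem~\ref{thm}(iii) is defined.

\begin{proposition}
Let Assumption~\ref{ass}(a) and (b) hold, and let $D(B)\subset W$. Suppose that
$(Az,z)_H\le\omega_0\|z\|_H^2-\alpha\|z\|_W^2$ on $D(B)$ for some $\alpha>0$ and
$\omega_0\ge0$. Then $S(\cdot)z\in\LW$ for all $z\in H$, and (c) holds.
\end{proposition}
\begin{proof}
The proof of Lemma~\ref{lem} shows that $C$ is bounded without using (c). With
$\omega\coloneqq\omega_0+\|C\|^2/(2\alpha)$, we obtain
$2(Bz,z)_H\le2\omega\|z\|_H^2-\alpha\|z\|_W^2$ on $D(B)$. For $z\in D(B)$, this
gives
\[ \frac{\mathrm{d}}{\mathrm{d}t}\bigl(e^{-2\omega t}\|S(t)z\|_H^2\bigr)
   \le-\alpha e^{-2\omega t}\|S(t)z\|_W^2 . \]
Integration yields $\|S(\cdot)z\|_\LW\le M\|z\|_H$ with
$M\coloneqq\alpha^{-1/2}e^{\omega T}$, and this extends to all $z\in H$ by density.
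Minkowski's integral inequality now shows
$\|Gf\|_\LW\le M\int_0^T\|f(s)\|_H\,\mathrm{d}s<\infty$.
\end{proof}

\end{document}
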